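\documentclass[11pt]{article}
\usepackage[a4paper,textwidth=162mm,textheight=238mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\hQ}{\widehat{\mathbb{Q}}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}

\title{Preemptive investment with many firms under a random regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ identical firms racing to enter a new market driven by a geometric Brownian motion. Simultaneous applications are settled by a random and possibly biased regulator. Decisions are taken on a binomial grid, and we describe limits of exact equilibria as the mesh vanishes. This carries the duopoly theorem of A.~Nguyen Huu (\emph{Investment under uncertainty, competition and regulation}, 2013) over to any number of firms and adds uniqueness. Suppose that profits are initially low. For every Markov regulator, some Markov perfect equilibria converge to the competitive outcome, in which each firm earns the value of the last entrant, provided that the entry thresholds are distinct or form small clusters. Log-convex profits suffice for this. \emph{All} subgame perfect equilibria converge to that outcome if the regulator admits one firm at a time after the first entry, or if profits fall fast enough with each entry. For three firms we find the condition on profits, exact except for a boundary case, under which the limit depends neither on the regulator nor on the equilibrium. Beyond that boundary, unregulated firms can delay entry and keep a positive rent.
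\end{abstract}

\section{Introduction}

A firm holding an option to invest gains from waiting, but a rival holding the same option may move first. Fudenberg and Tirole \cite{FT} showed that this threat can advance investment until the leader earns no more than the follower. Smets \cite{Smets} and Grenadier \cite{Gren} brought the argument into real option theory. Any such model has to say what happens when several firms move together. The usual answers are that all of them invest, as in Grasselli \emph{et al.} \cite{GLL}, or that a coin selects one.

Nguyen Huu \cite{NH} treats both answers as decisions of a regulator. Faced with two applicants, the regulator admits the first, the second or both, with probabilities $q_1$, $q_2$ and $q_S$. The main result, Theorem~3.3 of \cite{NH}, describes one Markov equilibrium of this duopoly. The regulator matters there only if the game starts at an intermediate profit level. From a low level, the entry dates and the firms' values do not depend on $(q_1,q_2,q_S)$.

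Licensing procedures and calls for tenders often involve more than two candidates. We ask whether the regulator is still neutral in that case, and whether neutrality holds in every equilibrium. The difficulty is that a first entrant no longer faces a single follower. It faces a further game, in which the regulator may let too many firms in.

Several parts of this picture are known. For two firms, Thijssen \emph{et al.} \cite{THK}, Riedel and Steg \cite{RS} and Steg \cite{StegP} give a rigorous theory in continuous time. Steg \cite{StegD} obtains the deterministic preemption equilibrium as a limit of symmetric equilibria in discrete time. For $N$ firms, the entry thresholds used below are those of Bouis \emph{et al.} \cite{BHK}. Argenziano and Schmidt-Dengler \cite{ASD} prove that the outcome of a deterministic $N$-firm game is unique, and explain why entries may cluster, in a model that excludes coordination failures. Christensen and Oli\'u \cite{CO} construct symmetric mixed equilibria of many-player diffusion games in which the first mover takes everything. To our knowledge, no earlier result covers more than two firms with an arbitrary admission rule.

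Continuous-time models of preemption use conventions, such as the virtual rounds of \cite{NH}, that stand for very frequent decisions. We work with the frequent decisions themselves. The regulator holds a session whenever the logarithm of the profit level has moved by $\eps$, and we let $\eps$ tend to zero in exact equilibria of this game.

We obtain three results for games that start from a low profit level. First, the competitive outcome is a limit of Markov perfect equilibria for every Markov regulator, however biased, under a condition on clusters that holds for all log-convex profit sequences. Second, it is the only limit of subgame perfect equilibria, including asymmetric and history-dependent ones, if the regulator admits firms one by one after the first entry or if profits satisfy an explicit inequality. Every duopoly falls under the first of these two cases. Third, some such hypothesis is needed. Three unregulated firms can use the risk of a coordination failure to punish early entry, and for three firms our inequality is sharp up to the case of equality.

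Section~\ref{sec:model} sets out the model. Section~\ref{sec:eq} analyzes equilibrium behavior and ends with the main theorem. Section~\ref{sec:sing} treats two singular cases: the duopoly, where we recover the regions of \cite{NH}, and the unregulated oligopoly, where uniqueness can fail. Section~\ref{sec:crit} lists what remains open.

\section{The model}\label{sec:model}

\subsection{The investment opportunity}

There are $N\ge2$ firms. Each may enter once, at a sunk cost $K>0$, and earns nothing before entry. While $n$ firms are active, each of them receives the flow $D_nY_t$, where $D_1>\dots>D_N>0$. Under the risk-neutral measure $\Q$,
\[
dY_t=Y_t\big((r-\delta)\,dt+\eta\,dW^{\Q}_t\big),\qquad r,\delta,\eta>0 .
\]
Cash flows are discounted at rate $r$. Firms are risk-neutral towards the lotteries of their rivals and of the regulator. For $N=2$ this is the market of \cite{NH}.

Let $\beta>1$ and $\beta'<0$ be the roots of $\frac12\eta^2x(x-1)+(r-\delta)x-r$, and put $\gamma=\beta-\beta'$. Define
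\[
h_n(y)=y^{-\beta}\Big(\frac{D_ny}{\delta}-K\Big),\qquad h_n(\infty)=0,\qquad
M_n=\frac{\beta\delta K}{(\beta-1)D_n},\qquad H_n=h_n(M_n).
\]
The function $h_n$ increases strictly from $-\infty$ to $H_n$ on $(0,M_n]$ and then decreases strictly to $0$. We write
\[
\bar h_n(y)=h_n(y\vee M_n),\qquad \varphi=\bar h_N,\qquad f=H_N .
\]

We remove discounting by a change of measure that is standard in optimal stopping, see Beibel and Lerche \cite{BL} and Dayanik and Karatzas \cite{DK}. Let $\hQ$ have density process $e^{-rt}(Y_t/Y_0)^\beta$ with respect to $\Q$. Under $\hQ$, the drift of $\log Y$ is $\gamma\eta^2/2$. Hence $Y_t\to\infty$ and $Y^{-\gamma}$ is a martingale.

Let $\tau_1\le\dots\le\tau_N$ be the entry times and $z_k=Y_{\tau_k}$, with $z_k=\infty$ if $\tau_k=\infty$. Rank the firms by date of entry, breaking ties arbitrarily. The firm of rank $k$ acquires the present value $D_kz_k/\delta-K$ at $\tau_k$, and loses $(D_{j-1}-D_j)z_j/\delta$ at $\tau_j$ for each $j>k$. A firm of (random) rank $k$ is therefore worth $Y_0^\beta\,\hE[\pi_k]$, where
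\begin{equation}\label{eq:pi}
\pi_k=h_k(z_k)+\sum_{j>k}(h_j-h_{j-1})(z_j)
=\sum_{j=k}^{N-1}\big(h_j(z_j)-h_j(z_{j+1})\big)+h_N(z_N).
\end{equation}
From now on, a \emph{payoff} at state $y$ is a value divided by $y^\beta$, and probabilities refer to $\hQ$. Note that $\pi_k\le h_k(z_k)$. Comparing flows also shows that a firm entering at $y$ has a payoff between $h_N(y)$ and $h_1(y)$.

\begin{lemma}\label{lem:concave}
As a function of $x=y^{-\gamma}$, $\bar h_n$ is concave, and it is strictly concave where $y>M_n$. The function $h_n$ is strictly convex in $x$ where $D_ny<rK$.
\end{lemma}

\begin{proof}
We have $h_n=ax^s-Kx^t$ with $a=D_n/\delta$ and $0<s=(\beta-1)/\gamma<t=\beta/\gamma<1$. The second derivative has the sign of $Kt(1-t)-as(1-s)y$. This is negative for $y\ge M_n$, because $asM_n=Kt$. The first derivative vanishes at $M_n$, so $\bar h_n$ is concave. Finally, $-\beta\beta'=2r/\eta^2$ and $(\beta-1)(1-\beta')=2\delta/\eta^2$, so the sign above is that of $rK-D_ny$.
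\end{proof}

\subsection{The entrants' thresholds}

The last firm solves a one-person problem. It enters at $Y_N:=M_N$ and is worth $F(y)=y^\beta\varphi(y)$. Following Bouis \emph{et al.} \cite{BHK}, we define for $k=N-1,\dots,1$
\[
Y_k=\min\{y>0:\ h_k(y)=h_k(Y_{k+1})\}.
\]
Then $Y_1\le\dots\le Y_{N-1}<Y_N$ and $Y_k\le M_k$. (The symbols $Y_1,\dots,Y_N$ always denote these thresholds, and $Y_0$ is the initial state.) Put $u_N=h_N-\varphi$ and, for $k<N$,
\[
u_k(y)=h_k(y)-h_k(Y_{k+1})\quad(y\le Y_{k+1}),\qquad U_k=\max_{y\le Y_{k+1}}u_k(y).
\]
By \eqref{eq:pi}, $u_k(y)$ is the advantage of entering $k$-th at $y$ over entering last, when the later entries occur at their thresholds.

Each $u_k$ is negative on $(0,Y_k)$, and $u_N=0$ on $[Y_N,\infty)$. For $k<N$, $u_k$ vanishes at $Y_k$ and $Y_{k+1}$ and is positive in between. The conditions $Y_k<Y_{k+1}$, $M_k<Y_{k+1}$ and $U_k>0$ are equivalent, and they imply $Y_k<M_k$ and $U_k=u_k(M_k)$.

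Let $n(y)=\#\{k\ge1:Y_k\le y\}$. For $0\le m<N$, set
\[
g_m(y)=\begin{cases}u_{n(y)}(y)&\text{if }y\ge Y_{m+1},\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad c_m=n(Y_{m+1})-m .
\]
The function $g_m$ is continuous and nonnegative. It is positive exactly on $(Y_{m+1},Y_N)$ with the thresholds removed. The integer $c_m\ge1$ is the size of the next cluster of entries when $m$ firms are active.

\begin{lemma}\label{lem:logconvex}
If $D_kD_{k+2}\ge D_{k+1}^2$ for $1\le k\le N-2$, then $Y_1<\dots<Y_N$.
\end{lemma}

\begin{proof}
The derivative of $s\mapsto h_k(M_ke^s)$ is a positive multiple of $e^{-\beta s}(1-e^s)$. For $s>0$, its modulus is larger at $-s$ than at $s$. Hence $h_k(M_ke^{-s})<h_k(M_ke^s)$.

We have $M_{N-1}<Y_N$. Suppose that $M_{k+1}<Y_{k+2}$. Since $M_{k+2}/M_{k+1}\le M_{k+1}/M_k$ and $Y_{k+2}\le M_{k+2}$,
\[
h_{k+1}(M_k)<h_{k+1}(M_{k+2})\le h_{k+1}(Y_{k+2})=h_{k+1}(Y_{k+1}).
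\]
Thus $M_k<Y_{k+1}$, and downward induction concludes.
\end{proof}

The lemma covers an equally shared market, $D_n=1/n$, and quantity competition with linear demand, $D_n=1/(n+1)^2$.

\subsection{The regulator}

Fix $\eps\in(0,1]$. A session is held at time $0$, and then each time $\log Y$ has moved by $\eps$ since the previous session. At the sessions, $Y$ performs a binomial walk on the grid $\{Y_0e^{j\eps}:j\in\mathbb Z\}$, with transition operator
\[
P\psi(y)=\frac{\psi(ye^{\eps})+e^{-\gamma\eps}\psi(ye^{-\eps})}{1+e^{-\gamma\eps}} .
\]
Lemma~\ref{lem:concave} gives $P\bar h_n\le\bar h_n$. We denote by $x_\eps$ a grid point nearest to $x$.

The firms that have not yet entered are the \emph{outsiders}. At each session they decide simultaneously whether to apply.

\begin{definition}
A \emph{regulator} draws, at each session with at least one applicant, a nonempty subset of the applicants. These firms enter at once, and the others may apply again later. The law of the subset is known to the firms. It may depend on $\eps$, on the set of applicants and on the whole history. The regulator is
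\begin{itemize}
\item \emph{Markov} if the history matters only through the current state and the set of outsiders;
\item \emph{sequential} if it admits exactly one applicant whenever some firm is already active;
\item the \emph{Cournot regulator} if it always admits all applicants.
\end{itemize}
\end{definition}

No symmetry between the firms is assumed. A sequential regulator is unrestricted at the first entry. For $N=2$ every regulator is thus sequential, and those of Theorem~3.3 in \cite{NH} are also Markov. The Cournot regulator, named as in \cite{NH}, represents an unregulated market.

\subsection{Timing strategies}

A \emph{history} at the start of a session consists of the path of $Y$ and of all past applications and admissions. Its \emph{level} is the number of active firms. A strategy assigns measurably to each history a probability of applying. An \emph{equilibrium} is a subgame perfect one: each strategy is optimal after every history. It is \emph{Markov} if the strategies depend only on the state and the set of outsiders.

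Let $\tau(x)=\inf\{t\ge0:Y_t\ge x\}$.

\begin{definition}
Let $Y_0\le Y_1$. Equilibria indexed by $\eps\to0$ \emph{converge to the competitive outcome} if $\tau_k\to\tau(Y_k)$ and $z_k\to Y_k$ in probability for all $k$, and the value of each firm tends to $F(Y_0)$.
\end{definition}

On a finite horizon $T$, the measures $\Q$ and $\hQ$ are equivalent, with a density that does not depend on $\eps$. The times $\tau_k\wedge T$ then converge under $\Q$ as well.

\section{Optimal behavior and equilibria}\label{sec:eq}

\subsection{Conditions for entry}

The \emph{rent} of a firm at state $y$ is its payoff minus $\varphi(y)$. Consider an equilibrium and a history of level $m$ and state $y$, with $R=N-m$ outsiders. We use the following notation:
\begin{itemize}
\item $p$ is the probability that somebody applies;
\item $e$ is the total rent of the $R$ firms, given that somebody applies;
\item $w_i$ is the rent of firm $i$ if nobody applies;
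\item $l_i$ is the rent of firm $i$ if it applies alone.
\end{itemize}

\begin{lemma}\label{lem:basic}
There are constants $C>0$ and $\underline y\in(0,Y_1)$, depending only on the market, for which the following holds.
\begin{enumerate}
\item[(a)] An outsider has a payoff in $[0,\bar h_1(y)]$ and a rent of at least $-C\eps$. This remains true given any outcome of the session in which it is not admitted.
\item[(b)] If $p>0$, then $e\ge-NC\eps$. Nobody applies when $y<\underline y$.
\item[(c)] For each $\theta>0$ there is $p_\theta\in(0,1)$ with the following property. If $y\ge\underline y$ and $l_i-w_i\ge\theta$, then either firm $i$ strictly prefers to apply, or the probability that some other firm applies is at least $p_\theta$. In both cases $p\ge p_\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Never applying gives $0$, and $\bar h_1$ is the payoff of a monopolist. A firm may also wait for the first session with state at least $Y_N$ and apply from then on. It is admitted within $N$ sessions, hence at a state within a factor $e^{N\eps}$ of $y\vee Y_N$. This gives at least $\varphi(y)-O(\eps)$, uniformly in $y$. For the second assertion, apply the first at the next session, using $P\bar h_1\le\bar h_1$ and the fact that $\varphi$ is Lipschitz in $\log y$.

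(b) By (a), firm $i$ gets a rent of at least $(1-p)w_i-pC\eps$ by not applying at this session. The equilibrium rents add up to $pe+(1-p)\sum_iw_i$. Summing over $i$ gives $pe\ge-pNC\eps$. Choose $\underline y$ such that $h_1(y)+NH_1<-NC$ for $y<\underline y$. At such a state, entry would give $e<-NC$.

(c) For $y\ge\underline y$, all payoffs of the session are bounded in modulus by a constant $B$. If the probability that some other firm applies is $p'$, the gain from applying is at least $(1-p')\theta-2Bp'$. Take $p_\theta=\theta/(\theta+2B)$.
\end{proof}

Now fix, for each $\eps$, a set of equilibria. It will be either the set of all equilibria or a single Markov equilibrium. Statements about level $m$ involve only the subgames of level at least $m$.

Limits and the symbol $o(1)$ refer to arbitrary sequences of such equilibria and of histories, with $\eps\to0$ and with states converging to a finite limit. By compactness, the resulting estimates are uniform over equilibria and histories, and locally uniform in the state.

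Let $X_m(y)$ be the supremum of the outsiders' total rent over these equilibria and over all histories of level $m$ and state $y$. Since $P\varphi\le\varphi$, at each such history
\begin{equation}\label{eq:rec}
\text{total rent}=pe+(1-p)\sum_iw_i,\qquad \sum_iw_i\le PX_m(y).
\end{equation}

\begin{definition}
Level $m$ is \emph{prompt below} $b\in(Y_{m+1},\infty]$ if the following holds whenever the states of level-$m$ histories tend to some $y<b$. Put $\bar y=y\vee Y_{m+1}$. For each $\zeta>0$, with probability tending to one, the next entry occurs before $Y$ reaches $e^\zeta\bar y$ and at a state above $e^{-\zeta}\bar y$.

Property $(\mathrm P_m)$ means that each level $k=m,\dots,N-1$ is prompt below some $b_k$, with $b_m\le\dots\le b_{N-1}$. Property $(\mathrm P_N)$ is void, and $b_N=\infty$.
\end{definition}

\begin{lemma}\label{lem:value}
\begin{enumerate}
\item[(a)] Assume $(\mathrm P_{m+1})$. Suppose that some firms are admitted at a session of level $m$ whose state tends to $y\in(0,b_{m+1})$. Consider the first session, counting this one, that ends with at least $n(y)$ active firms, and let $\nu>m$ be their number. Then, in probability, $z_k\to y$ for $m<k\le\nu$ and $z_k\to Y_k$ for $k>\nu$. The rent of each of the $R$ firms $i$ is
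\[
\hE\big[u_\nu(y)\,\mathbf 1_{\{\text{rank of }i\,\le\,\nu\}}\big]+o(1).
\]
\item[(b)] Assume $(\mathrm P_m)$. If the states of level-$m$ histories tend to $y\le Y_{m+1}$, then $z_k\to Y_k$ in probability for all $k>m$, and the rent of each outsider tends to $0$.
\item[(c)] If $(\mathrm P_0)$ holds and $Y_0\le Y_1$, the equilibria converge to the competitive outcome.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) and (b) together, by downward induction on $m$.

(a) While the level $k$ satisfies $m<k<n(y)$, we have $Y_{k+1}\le y<b_k$. The next entry thus occurs at a state tending to $y$. If $\nu<N$, then $y<Y_{\nu+1}$ and (b) applies at level $\nu$. This gives the limits of the $z_k$. In \eqref{eq:pi} we have $h_j(Y_j)=h_j(Y_{j+1})$. Hence $\pi_k-\varphi(y)$ approaches $u_\nu(y)$ for $m<k\le\nu$ and $0$ for $k>\nu$. Later entries occur in $[\underline y,\infty)$, so the $\pi_k$ are bounded and we may take expectations.

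(b) The next entry occurs at a state tending to $x=Y_{m+1}$. By (a), the total rent is $\hE[(\nu-m)u_\nu(x)]+o(1)$. By Lemma~\ref{lem:basic}(a) it is at least $-o(1)$. But $u_{n(x)}(x)=0$, and $u_k(x)<0$ for $k>n(x)$. Therefore $\nu=n(x)$ with probability tending to one, and (a) gives both claims.

(c) By (b), only the entry times remain to be considered. Apply promptness at each level visited. With probability tending to one, $\tau(e^{-\zeta}Y_k)\le\tau_k\le\tau(e^\zeta Y_k)$ for all $k$. Both bounds tend to $\tau(Y_k)$ almost surely as $\zeta\to0$.
\end{proof}

Part (a) uses no optimality at level $m$. Under $(\mathrm P_{m+1})$, and for $y<b_{m+1}$, it gives the following bounds whichever firms are admitted:
\begin{equation}\label{eq:e}
e\le(n(y)-m)\,g_m(y)+o(1),\qquad\text{and}\qquad \limsup e<0\ \text{ if }y<Y_{m+1}.
\end{equation}

\subsection{Unraveling}

The next two lemmas pass from $(\mathrm P_{m+1})$ to $(\mathrm P_m)$. The underlying idea is the preemption argument of \cite{FT}: the outsiders cannot all wait if their total rent is less than $R$ times the rent of a lone entrant. We turn it into a maximum principle for $X_m$, which requires neither symmetry nor Markov strategies.

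In both lemmas we assume $(\mathrm P_{m+1})$ and write $g=g_m$ and $X=X_m$. We fix either $b\in(Y_{m+1},b_{m+1})$ or $b=b_{m+1}=\infty$. We also fix constants $\kappa$ and $\lambda$ such that
\begin{equation}\label{eq:hyp}
0\le\lambda<\kappa R,\qquad l_i\ge\kappa g(y)-o(1)\quad\text{for all outsiders }i\text{ and }Y_{m+1}<y\le b .
\end{equation}

\begin{lemma}\label{lem:unravel}
Suppose that $e\le\lambda g(y)+o(1)$ for $y\le b$. If $b<\infty$, suppose also that $X(b_\eps)\le\lambda g(b)+o(1)$. Then $X\le\lambda g+o(1)$ below $b$.
\end{lemma}

\begin{proof}
Fix $\theta>0$ and let $\eps$ be small. Let $O$ be the set of grid points $y\le b_\eps$ at which $X(y)>\lambda g(y)+\theta$, where $b_\eps=\infty$ if $b=\infty$. Suppose that $O$ is not empty.

The set $O$ does not contain $b_\eps$. It is bounded above independently of $\eps$, since $X\le N\bar h_1$. Below $\underline y$ nobody enters, so $X$ is there at most its value at the first grid point in $[\underline y,\infty)$, where $g$ still vanishes. Hence $X$ attains its maximum over $O$, and the largest maximizer $y^*$ lies in a compact subset of $[\underline y,\infty)$ that does not depend on $\eps$.

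Put $a=\lambda g(y^*)+\theta$. At $y^*$ we have $e\le a-\theta/2$ and $X(y^*)>a$, so \eqref{eq:rec} gives $X(y^*)\le PX(y^*)$. Either $X(y^*e^\eps)\ge X(y^*)$ or $X(y^*e^{-\eps})>X(y^*)$. In each case, the neighbor concerned is not in $O$, by the choice of $y^*$. At a neighbor outside $O$ we have $X\le a+o(1)$, by continuity of $g$. At a neighbor in $O$ we have $X\le X(y^*)$. It follows that
\begin{equation}\label{eq:near}
X(y^*)\le PX(y^*)\le a+o(1).
\end{equation}

Suppose that $(\kappa R-\lambda)g(y^*)\ge2\theta$. At every history of level $m$ and state $y^*$, some firm then has
\[
w_i\le a/R+o(1)\le\kappa g(y^*)-\theta/R+o(1).
\]
By \eqref{eq:hyp} and Lemma~\ref{lem:basic}(c), $p\ge p_0$ for a constant $p_0>0$. Now \eqref{eq:rec} and \eqref{eq:near} give $X(y^*)\le a-p_0\theta/2+o(1)<a$, a contradiction.

Therefore $g(y^*)<2\theta/(\kappa R-\lambda)$, and \eqref{eq:near} yields
\[
\max_OX\le\Big(1+\frac{2\lambda}{\kappa R-\lambda}\Big)\theta+o(1).
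\]
At the other grid points $y\le b_\eps$ we have $X\le\lambda g+\theta$. Since $\theta$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:prompt}
If $X\le\lambda g+o(1)$ below $b$, then level $m$ is prompt below $b$.
\end{lemma}

\begin{proof}
Call $x$ a \emph{barrier} if, from level-$m$ histories of state $x_\eps$, the probability of leaving any given neighborhood of $x$ before the next entry tends to $0$.

Let $x<b$ with $g(x)>0$. Near $x$ we have $\sum_iw_i\le\lambda g+o(1)$. By \eqref{eq:hyp} and Lemma~\ref{lem:basic}(c), $p$ is bounded below by a positive constant there. Leaving a neighborhood takes at least a constant times $1/\eps$ sessions. Thus $x$ is a barrier.

Next let $Y_N<x<b$, and take a small interval $I$ around $x$. Let $\sigma$ be the first session at which the state is outside $I$ or somebody enters. Near $I$ we have $g=0$, so $X\le o(1)$ and, by \eqref{eq:e}, $e\le o(1)$. The total payoff is therefore at most $R\,\hE\varphi(Y_\sigma)+o(1)$. We have $\hE Y_\sigma^{-\gamma}=x_\eps^{-\gamma}$, so the strict concavity in Lemma~\ref{lem:concave} gives
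\[
\hE\varphi(Y_\sigma)\le\varphi(x_\eps)-c\,\hQ(Y_\sigma\notin I)
\]
with $c>0$ independent of $\eps$. The total payoff is also at least $R\varphi(x_\eps)-o(1)$. Hence $x$ is a barrier.

All but finitely many points of $(Y_{m+1},b)$ are thus barriers, and the walk cannot skip a grid point. A barrier in $(\bar y,e^\zeta\bar y)$ gives the upper bound required for promptness. If $y>Y_{m+1}$, a barrier in $(e^{-\zeta}y,y)$ gives the lower bound. If $y\le Y_{m+1}$, then \eqref{eq:e} and Lemma~\ref{lem:basic}(b) exclude any entry at states up to $e^{-\zeta}Y_{m+1}$ once $\eps$ is small.
\end{proof}

For an arbitrary regulator we shall use the following condition on the market:
\begin{equation}\label{eq:C}\tag{C}
\begin{gathered}
U_{N-2}>\tfrac23\,U_{N-1},\\
(N-m+1)\,U_{m+1}+(N-m)f>\sum_{j>m}H_j\qquad\text{for }0\le m\le N-4 .
\end{gathered}
\end{equation}
For $N=3$ only the first line is present.

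\begin{proposition}\label{prop:all}
Consider the set of all equilibria.
\begin{enumerate}
\item[(a)] For every regulator, $(\mathrm P_{N-2})$ holds with $b_{N-2}=b_{N-1}=\infty$, and $X_{N-2}\le g_{N-2}+o(1)$. For a sequential regulator, $(\mathrm P_0)$ holds with all $b_k=\infty$.
\item[(b)] If $N\ge3$ and \eqref{eq:C} holds, then $(\mathrm P_0)$ holds for every regulator.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Assume $(\mathrm P_{m+1})$ with infinite bounds, and assume that firms are admitted one at a time at all levels above $m$. The second assumption is automatic for $m\ge N-2$, and it holds for every $m$ if the regulator is sequential. After a lone entry at $y>Y_{m+1}$ we then have $\nu=n(y)$, so $l_i=g_m(y)+o(1)$. Since $g_m(y)=0$ when $n(y)=N$, \eqref{eq:e} gives $e\le(R-1)g_m(y)+o(1)$. Lemmas~\ref{lem:unravel} and~\ref{lem:prompt} apply with $b=\infty$, $\kappa=1$ and $\lambda=R-1$. Downward induction from $m=N-1$ proves (a).

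(b) Let $m\le N-3$ and assume $(\mathrm P_{m+1})$. Condition \eqref{eq:C} implies $U_{m+1}>0$, because $H_j\ge f$. So $b=M_{m+1}$ lies in $(Y_{m+1},Y_{m+2})$, and $g_m(b)=U_{m+1}$. By Lemma~\ref{lem:value}(a), $l_i=g_m(y)+o(1)$ on $(Y_{m+1},b]$ and $e\le g_m(y)+o(1)$ for $y\le Y_{m+2}$.

To bound $X_m(b_\eps)$, we bound the total payoff of the outsiders given the state $z$ of the next entry. If there is no entry, it is $0$. If $z\le Y_{m+2}$, it is at most $Rf+U_{m+1}+o(1)$. For $z>Y_{m+2}$ there are two cases.
\begin{itemize}
\item If $m=N-3$, then (a) and \eqref{eq:e} bound it by $3f+2U_{N-1}+o(1)$. The bound is uniform in $z$, since $3\bar h_1(z)<3f$ for large $z$.
\item If $m\le N-4$, then $\pi_{m+1}\le h_{m+1}(Y_{m+2})=H_{m+1}-U_{m+1}$ and $\pi_j\le H_j$. The total is at most $\sum_{j>m}H_j-U_{m+1}$.
\end{itemize}
By \eqref{eq:C}, each of these bounds is strictly below $Rf+RU_{m+1}$ in the limit. Hence $X_m(b_\eps)\le\lambda g_m(b)+o(1)$ for some $\lambda\in[1,R)$. The two lemmas, with $\kappa=1$, give $(\mathrm P_m)$.
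\end{proof}

\subsection{Construction of Markov equilibria}

Let the regulator be Markov. Fix a set $S$ of outsiders, and suppose that a Markov equilibrium has been chosen for the subgames with fewer outsiders. For a vector $W$ in the cube $Q_y=[0,\bar h_1(y)]^S$, let $\Gamma(y,W)$ be the following one-shot game among the firms of $S$. If nobody applies, the payoff vector is $W$. Otherwise the payoffs are those determined by the regulator and the chosen continuation.

The next lemma allows us to cap the continuation payoffs. We use caps to select an equilibrium, and check afterwards that they do not bind.

\begin{lemma}\label{lem:fix}
Let $\Psi_y:Q_y\to Q_y$ be continuous for each grid point $y$. There are vectors $W(y)\in Q_y$ and Nash equilibria $\mathbf p(y)$ of $\Gamma(y,W(y))$, with payoff vectors $V(y)\in Q_y$, such that $W(y)=\Psi_y(PV(y))$. If $W=PV$ everywhere, then $\mathbf p$ extends the Markov equilibrium to $S$, with payoffs $V$.
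\end{lemma}

\begin{proof}
Take as unknowns $\mathbf p(y)\in[0,1]^S$ and $Z(y)\in Q_y$ for all $y$, and put $W(y)=\Psi_y(Z(y))$. Let $V_i(y)$ be the best-reply payoff of firm $i$ against $\mathbf p(y)$ in $\Gamma(y,W(y))$. Then $V(y)\in Q_y$, and $PV(y)\in Q_y$ since $P\bar h_1\le\bar h_1$. Send each $\mathbf p_i(y)$ to the set of best replies, and each $Z(y)$ to $PV(y)$. This correspondence acts on a countable product of compact intervals. It has a closed graph and nonempty convex values, so it has a fixed point by the theorem of Glicksberg \cite{Gl}.

Suppose that $W=PV$. Consider the process equal to $V_i$ of the current state until the next entry, and to the resulting payoff of firm $i$ afterwards. It is a martingale under $\mathbf p$, and a supermartingale under any deviation of $i$. It lies between $-K(\inf_tY_t)^{-\beta}$, which is integrable as $\gamma>\beta$, and $H_1$. It tends to $0$ if nobody ever enters, since $Y_t\to\infty$. Thus $\mathbf p$ yields $V_i$, and no deviation yields more.
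\end{proof}

Taking every $\Psi_y$ equal to the identity shows that Markov equilibria exist for all $\eps$. The same proof gives three variants:
\begin{itemize}
\item If the games and caps are symmetric, the fixed point may be taken symmetric.
\item At any set of states, we may prescribe $\mathbf p(y)$ to be a given Nash equilibrium of $\Gamma(y,W)$ that depends continuously on $W\in\Psi_y(Q_y)$.
\item We may solve only on the states above a grid point at which $V$ is given.
\end{itemize}

We also need a local estimate.

\begin{lemma}\label{lem:local}
Fix $\zeta>0$, and let $\psi\le NH_1$ be a function on the grid. Suppose that $\psi(x)\le a$ at a grid point $x$, where $a\ge0$. Suppose also that $\psi\le\max(a,P\psi)$ at the grid points on one side of $x$, up to logarithmic distance $\zeta$. Then $\psi\le a+O(\eps)$ at the neighbor of $x$ on that side.
\end{lemma}

\begin{proof}
The function $(\psi-a)^+$ is bounded, subharmonic on that side and zero at $x$. From the neighbor, the walk reaches distance $\zeta$ before hitting $x$ with probability $O(\eps)$. Optional stopping concludes.
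\end{proof}

\begin{proposition}\label{prop:exist}
Let the regulator be Markov. Suppose that $c_m^2<N-m$ for all $m\le N-2$, or that the regulator is the Cournot regulator. Then there are Markov equilibria, one for each $\eps$, that satisfy $(\mathrm P_0)$.
\end{proposition}

\begin{proof}
Level $N-1$ is covered by Proposition~\ref{prop:all}(a). Let $m\le N-2$, and suppose that the higher levels have been constructed and satisfy $(\mathrm P_{m+1})$. Write $g=g_m$, $c=c_m$ and $n=m+c$, so that $n<N$.

\emph{Step 1: the rent of a lone entrant.} There is $v>0$ such that $u_k(y)\le-v$ for all $k>n$ and all $y$ near $Y_{m+1}$. Let firm $i$ enter alone at such a state $y\ge Y_{m+1}$. In the notation of Lemma~\ref{lem:value}(a), put
\[
\alpha=\hQ(\nu=n),\qquad \omega=-\hE\big[u_\nu(y)\mathbf 1_{\{\nu>n\}}\big]\ge(1-\alpha)v .
\]
The other outsiders have total rent $\hE[(\nu-m-1)u_\nu(y)]+o(1)$, and this is at least $-o(1)$. Therefore $c\,\omega\le(c-1)\alpha g(y)+o(1)$. In particular $1-\alpha\le g(y)/v+o(1)$, and
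\[
l_i=\alpha g(y)-\omega+o(1)\ \ge\ \frac{\alpha g(y)}{c}-o(1)\ \ge\ \Big(1-\frac{g(y)}v\Big)\frac{g(y)}c-o(1).
\]
Recall that $g(Y_{m+1})=0$. For any $\kappa\in(0,1/c)$ we can thus choose $b'\in(Y_{m+1},Y_{n+1}\wedge b_{m+1})$ such that $l_i\ge\kappa g-o(1)$ on $(Y_{m+1},b']$. By \eqref{eq:e}, $e\le c\,g+o(1)$ up to $b'$. We then fix $b\in(Y_{m+1},b')$.

\emph{Step 2: the case $c^2<R$.} Choose $\kappa<1/c$ and $\lambda$ with $c<\lambda<\kappa R$. Put $\Lambda=Rf+\lambda g(b)$. For each set $S$ of $R$ outsiders, apply Lemma~\ref{lem:fix} with
\[
\Psi_{b_\eps}(Z)=\frac{\Lambda}{\max(\Lambda,\sum_iZ_i)}\,Z
\]
and no cap elsewhere. Let $T=\sum_iV_i$.

Since $c<\lambda$, there is $\theta>0$ such that the total payoff upon entry is at most $\Lambda-\theta$ on a fixed neighborhood of $b$, for small $\eps$. Hence $T\le\max(\Lambda-\theta,PT)$ on that neighborhood, except possibly at $b_\eps$.

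At $b_\eps$, some firm has $W_i\le f+\lambda g(b)/R$, whereas entering alone gives it at least $f+\kappa g(b)-o(1)$. The proof of Lemma~\ref{lem:basic}(c) applies to the one-shot game. Somebody therefore applies with probability at least a constant $p_0\in(0,1)$, and $T(b_\eps)\le\Lambda-p_0\theta$. Lemma~\ref{lem:local}, used on both sides, gives
\[
PT(b_\eps)\le\Lambda-p_0\theta+O(\eps)<\Lambda .
\]
So the cap does not bind for small $\eps$. We obtain a Markov equilibrium with $X_m(b_\eps)\le\lambda g(b)$. Lemmas~\ref{lem:unravel} and~\ref{lem:prompt} give $(\mathrm P_m)$ with $b_m=b$.

\emph{Step 3: the Cournot regulator.} We add to the induction hypothesis that the equilibrium is symmetric and that $X_k\le o(1)$ below $b_k$ for $k>m$. This holds at level $N-1$. Take $\kappa=1/(2c)$ in Step~1. Take a symmetric fixed point, capping each coordinate at $f+\kappa g(b)/2$ at the single state $b_\eps$.

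At states up to $b'$, the common probability of applying is less than one. Indeed, applying together with all the others gives $h_N(y)\le h_N(b')<f$, while abstaining gives $f+o(1)$. Abstaining is thus a best reply, and
\[
V_i=(1-p')W_i+p'\big(f+o(1)\big),
\]
where $p'$ is the probability that another firm applies. In particular $V_i\le\max(f+o(1),PV_i)$ up to $b'$.

At $b_\eps$, the proof of Lemma~\ref{lem:basic}(c) gives $p'\ge p_0>0$. Put $\xi=(V_i(b_\eps)-f)^+$. By Lemma~\ref{lem:local}, $W_i(b_\eps)\le PV_i(b_\eps)\le f+\xi+o(1)$. Hence $\xi\le(1-p_0)\xi+o(1)$, so $\xi\to0$ and the cap does not bind. Optional stopping at $b_\eps$ gives $X_m\le o(1)$ below $b$. Lemma~\ref{lem:prompt}, with $\lambda=0$, gives $(\mathrm P_m)$.

For values of $\eps$ too large for these steps, choose any Markov equilibrium.
\end{proof}

\subsection{Overall behavior}

We can now collect the results of this section.

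\begin{theorem}\label{th:main}
Consider the game of Section~\ref{sec:model} with $N\ge2$ firms and $Y_0\le Y_1$, and let $\eps\to0$.
\begin{enumerate}
\item[(i)] Suppose that $c_m^2<N-m$ for $0\le m\le N-2$. This holds whenever the thresholds are distinct, and in particular whenever $(D_n)$ is log-convex. Then, for every Markov regulator, there are Markov equilibria that converge to the competitive outcome. For the Cournot regulator, and for sequential Markov regulators, this is true without any condition on the $c_m$.
\item[(ii)] If the regulator is sequential, every sequence of equilibria converges to the competitive outcome, for all $D_1>\dots>D_N>0$.
\item[(iii)] If $N\ge3$ and \eqref{eq:C} holds, every sequence of equilibria converges to the competitive outcome, for every regulator.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:all} and~\ref{prop:exist} give $(\mathrm P_0)$, and Lemma~\ref{lem:value}(c) gives convergence. Distinct thresholds mean $c_m=1$, and Lemma~\ref{lem:logconvex} covers log-convex profits. For a sequential Markov regulator, Markov equilibria exist by Lemma~\ref{lem:fix} and converge by (ii).
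\end{proof}

In cases (ii) and (iii), the regulator's favor is worth nothing in the limit. A firm that wins every tie and a firm that loses every tie both obtain $F(Y_0)$, in all equilibria.

The square in (i) comes from Step~1 above. Near a cluster of size $c$, the outsiders share a rent of at most $cg$. The risk of excess entry cannot push the rent of a lone entrant much below $g/c$. Some outsider therefore wants to preempt as soon as $R/c>c$.

\begin{remark}\label{rem:steep}
Condition \eqref{eq:C} holds for every $N\ge3$ if all the ratios $D_k/D_{k+1}$ are at least
\[
\rho=\frac{\beta}{\beta-1}(2\beta)^{1/(\beta-1)} .
\]
Indeed, downward induction gives $h_k(Y_k)>0$, so $Y_{k+1}>\delta K/D_{k+1}$ and $Y_{k+1}/M_k>(2\beta)^{1/(\beta-1)}$. Since $h_k(y)\le\beta(y/M_k)^{1-\beta}H_k$, we get $H_k/2\le U_k\le H_k$ for $k<N$. Moreover $H_k/H_{k+1}\ge\rho^\beta\ge2$, so $\sum_{j>m}H_j\le2H_{m+1}$. Both lines of \eqref{eq:C} follow.
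\end{remark}

\section{Singular cases}\label{sec:sing}

\subsection{The duopoly}

Let $N=2$. When both firms apply, let the regulator admit firm 1, firm 2 or both with fixed probabilities $q_1\ge q_2$ and $q_S$. Our $Y_1$ and $Y_2$ are the thresholds $Y_L$ and $Y_F$ of \cite{NH}.

Theorem~\ref{th:main}(ii) and Proposition~\ref{prop:all}(a) already describe the limit of every equilibrium at both ends of the state space. From $Y_0\le Y_L$, exactly one firm enters at $Y_L$ and the other at $Y_F$. From $Y_0\ge Y_F$, both enter at once.

On $(Y_L,Y_F)$ put
\[
u=u_1>0,\qquad v=-u_2>0,\qquad s_i=q_iu-q_Sv .
\]
Thus $s_i$ is the limiting rent of firm $i$ when both firms apply, and $s_1\ge s_2$. If $q_i$ and $q_S$ are positive, $s_i$ is a positive multiple of $\tilde h(y)-\tilde h(Y_F)$, where $\tilde h$ is defined like $h_n$ with a coefficient strictly between $D_2$ and $D_1$. It then has a single zero $A_i$ in $(Y_L,Y_F)$, and is negative before it and positive after it. The points $A_1\le A_2$ are the two intermediate thresholds of \cite{NH}. In all cases, $\{s_1<0\}$ is an interval, possibly empty.

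\begin{proposition}\label{prop:duo}
Consider histories of level $0$ whose states tend to $y\in(Y_L,Y_F)$.
\begin{enumerate}
\item[(a)] If $s_2(y)>0$, then in every equilibrium both firms apply with probability one, for small $\eps$.
\item[(b)] If $s_2(y)<0<s_1(y)$, then in every equilibrium, with probability tending to one, firm 1 enters alone after a vanishing delay.
\item[(c)] There are Markov equilibria with the following property. At every $y$ with $s_1(y)<0$, both rents tend to $0$, and the probability that firm $j$ applies tends to $u(y)/(u(y)-s_i(y))$, where $i=3-j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p_j$ be the probability that firm $j$ applies. The gain of firm $i=3-j$ from applying is
\[
\Delta_i=p_js_i+(1-p_j)(u-w_i)+o(1).
\]
By Proposition~\ref{prop:all}(a) and Lemma~\ref{lem:basic}(a), $w_1+w_2\le u+o(1)$ and $w_i\ge-o(1)$.

(a) Some firm has $w_i\le u/2+o(1)$. Then $\Delta_i>0$, so $p_i=1$. It follows that $\Delta_j=s_j+o(1)>0$.

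(b) Suppose that $p_2\ge\theta>0$ along a subsequence. Then $\Delta_1\ge\theta s_1-o(1)>0$, so $p_1=1$. But then $\Delta_2<0$ and $p_2=0$, a contradiction. Hence $p_2\to0$, uniformly near $y$. As in Lemma~\ref{lem:prompt}, the probability of entry at each session is bounded below there. The claim follows.

(c) Let $J$ be a compact interval of positive length inside $\{s_1<0\}$. Put $\mu=1/(1+2\max_J|s_2|/u)$, and choose $d\in(0,1/4)$ with $d<\mu(1/2-2d)$. For a grid point $y$, let $k$ be the number of steps to the nearest grid point outside $J$, and put $t(y)=1-\min(kd,1/2)$.

In Lemma~\ref{lem:fix}, cap each coordinate at $f+t(y)u(y)$ on $J$, and use no cap elsewhere. On $J$ and for small $\eps$, each firm then strictly prefers to apply if its rival abstains, and to abstain if its rival applies. So $\Gamma(y,W)$ has a unique completely mixed equilibrium, which is continuous in $W$. We prescribe it. With $w_i=W_i-f$, it satisfies
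\begin{equation}\label{eq:mixed}
p_j=\frac{u-w_i}{u-w_i+|s_i|}+o(1),\qquad V_i-f=\frac{|s_i|\,w_i}{u-w_i+|s_i|}+o(1).
\end{equation}
The last fraction increases with $w_i$. Since $w_i\le tu$ and $t\ge1/2$, we obtain
\begin{equation}\label{eq:chi}
V_i-f\le\big(t-\mu(1-t)\big)u+o(1).
\end{equation}

This bound also holds, with $t=1$, at the two grid points just outside $J$. Indeed, within logarithmic distance $\zeta$ of an endpoint of $J$, any entry gives firm $i$ at most $f+\max u+o(1)$, the maximum being over that neighborhood. Apply Lemma~\ref{lem:local} to $V_i$ on the outer side, and then let $\zeta\to0$.

At $y\in J$, let $\bar t$ be the mean of $t$ over the two neighbors. By \eqref{eq:chi},
\[
PV_i-f\le\big(\bar t-\mu(1-\bar t)\big)u+o(1).
\]
If $(k+1)d\le1/2$, then $\bar t=t\le1-d$, and the bracket is at most $t-\mu d$. Otherwise $\bar t\le t+d\le1/2+2d$, and the bracket is at most $t+d-\mu(1/2-2d)$. In both cases it is below $t$ by a fixed margin. The caps therefore do not bind for small $\eps$, and we have a Markov equilibrium.

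On $J$, \eqref{eq:mixed} gives $(V_i-f)^+\le(1-p_0)P(V_i-f)^++o(1)$ for some $p_0>0$. Iterating this inequality, and using Lemma~\ref{lem:basic}(a), we find that the rents tend to $0$ locally uniformly in the interior of $J$. Then $w_i\to0$, and \eqref{eq:mixed} gives the limit of $p_j$. A diagonal argument over intervals $J$ exhausting $\{s_1<0\}$ completes the proof.
\end{proof}

Parts (c), (b) and (a) correspond to regions (iii), (iv) and (v) of Theorem~3.3 in \cite{NH}, and the probabilities in (c) are the functions $P_j$ of that paper. Outside $[Y_L,A_1]\cup\{A_2\}$, the entry dates and values described there for one equilibrium are thus the limits of all equilibria, and the same holds at $Y_L$. We make no claim about which firm leads at $Y_L$. The value $1/2$ in \cite{NH} is the limit, as $y\downarrow Y_L$, of the leadership probabilities generated by (c).

\begin{remark}
Part (b) concerns the outcome. It does not say that firm 2 never applies. Suppose that, in a Markov profile, firm 1 always applies and firm 2 never does on an interval where $D_1y<rK$. The leader's payoff there is $h_1$ minus a constant, and $Ph_1>h_1$ by Lemma~\ref{lem:concave}. Firm 1 then gains by waiting one session. On such an interval, the pure profile $(1,0)$ is not an equilibrium of the game with sessions.
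\end{remark}

\subsection{The Cournot competition with three or more firms}

When three firms remain, one that enters early can be punished by the other two. They play the mixed equilibrium of Proposition~\ref{prop:duo}(c), which crowds the market with positive probability. Using an inefficient equilibrium as a threat is familiar from repeated games, see Beno\^it and Krishna \cite{BK}. Here it supports delay even though no firm has any existing profit to protect.

\begin{theorem}\label{th:sharp}
Let $N\ge3$, assume that $U_{N-2}<\frac23U_{N-1}$, and take the Cournot regulator. Put $b=M_{N-1}$. For small $\eps$ there is an equilibrium with the following property. From every history with three outsiders and state below $b_\eps$, nobody applies until $b_\eps$ is reached, two firms enter there, and each of the three has rent $\frac23U_{N-1}+o(1)$.

If $N=3$, or if $N>3$ and $Y_{N-3}<Y_{N-2}$, these equilibria do not converge to the competitive outcome. For $N=3$ and $Y_0\le Y_1$, the value of each firm tends to $F(Y_0)+\frac23U_2Y_0^\beta$.
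\end{theorem}

\begin{proof}
Write $u=u_{N-1}$, $v=-u_N$ and $U=U_{N-1}=u(b)$. A subgame with two outsiders is a duopoly with $q_S=1$, so that $s_1=s_2=-v<0$ on $(Y_{N-1},Y_N)$. In these subgames we use the equilibria of Proposition~\ref{prop:duo}(c).

With three outsiders, nobody applies below $b_\eps$. At $b_\eps$, a designated pair applies. The time elapsed since the previous session is public, and it has a continuous law given the direction of the last step. We use it to designate each pair with probability $1/3$. At time $0$, any fixed pair will do. Above $b_\eps$ we complete the profile by Lemma~\ref{lem:fix}, taking for $V(b_\eps)$ the average payoff over the three pairs. The same lemma then completes it at the levels with more than three outsiders. It remains to check one-session deviations with three outsiders at states up to $b_\eps$.

At $b_\eps$, a designated firm has rent $U+o(1)$. If it abstains, its partner enters alone and its own rent is $o(1)$, by Proposition~\ref{prop:duo}(c). The third firm has rent $o(1)$, and would get $-v(b)+o(1)$ by applying.

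Below $b_\eps$, waiting gives the rent $\frac23U+o(1)$. Entry below $\underline y$ gives a negative payoff. Consider a firm that enters alone at a state tending to $y\in[\underline y,b]$, and apply Lemma~\ref{lem:value}(a). If $y<Y_{N-1}$, its rent tends to $u_{N-2}(y)\le U_{N-2}$. If $y=Y_{N-1}$, its rent is at most $o(1)$. If $y>Y_{N-1}$, let $\alpha=\hQ(\nu=N-1)$. The other two firms have total rent $\alpha u(y)-2(1-\alpha)v(y)+o(1)$, which tends to $0$ by Proposition~\ref{prop:duo}(c). Hence $\alpha\to2v/(u+2v)$, and the rent of the deviator is
\[
\alpha u-(1-\alpha)v+o(1)=\frac{uv}{u+2v}+o(1)\le\frac U2+o(1).
\]
A deviation thus yields at most $\max(U_{N-2},U/2)+o(1)$, uniformly in the state. This is less than the rent from waiting when $\eps$ is small. The verification argument of Lemma~\ref{lem:fix} shows that the profile is an equilibrium.

For $N=3$, the remaining assertions are immediate. Let $N>3$ and $Y_{N-3}<Y_{N-2}$. If the equilibria converged to the competitive outcome, then with probability tending to one the play would reach a history with exactly three outsiders and state below $b_\eps$. We would then have $z_{N-2}=b_\eps\to M_{N-1}>Y_{N-2}$, a contradiction.
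\end{proof}

For three firms, Theorems~\ref{th:main} and~\ref{th:sharp} give a dichotomy. If $U_1>\frac23U_2$, all regulators and all equilibria lead to the competitive outcome. If $U_1<\frac23U_2$, the unregulated game has both the competitive limit and a limit with delay and positive rents. A sequential regulator removes the second one.

\begin{remark}
For $\beta=2$, each $h_k$ is a parabola in $1/y$, and one finds
\[
\frac{U_{N-2}}{U_{N-1}}=\left[\Big(\frac{D_{N-2}-D_{N-1}}{D_{N-1}-D_N}-1\Big)^+\right]^2 .
\]
With three firms, the dividing line is $D_1-D_2=(1+\sqrt{2/3})(D_2-D_3)$. For the shared market $D_n=1/n$, the ratio equals $4/(N-2)^2$. In that market, with $\beta=2$, the unregulated game has a non-competitive limit for every $N\ge5$.
\end{remark}

\section{Criticism and extensions}\label{sec:crit}

In the duopoly, a market that starts from a low profit level develops in the same way under every regulator and in every equilibrium. With more firms this remains true under the hypotheses of Theorem~\ref{th:main}(ii) and (iii), and it fails in general. Admitting firms one at a time is enough to restore it, however biased the choice among applicants may be. Three limitations should be kept in mind.

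First, our statements concern limits of exact equilibria of games with frequent sessions. We have not defined an $N$-firm game in continuous time. The proofs also use the fact that the binomial walk does not skip grid points, so a profit process with jumps would need other arguments.

Second, the existence result leaves out general regulators in markets with a large cluster, that is, with $c_m^2\ge N-m$ for some $m\le N-2$. We do not know whether a regulator can then exclude the competitive outcome altogether.

Third, condition \eqref{eq:C} is shown to be sharp only for three firms, and the case $U_1=\frac23U_2$ is open. For more firms, Theorem~\ref{th:sharp} shows that the constant in its first line cannot be lowered when $Y_{N-3}<Y_{N-2}$, while its second line is only known to be sufficient. An exact criterion would require the harshest punishment that three or more outsiders can inflict on an early entrant.

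\begin{thebibliography}{99}

\bibitem{ASD} R.~Argenziano and P.~Schmidt-Dengler, Clustering in $N$-player preemption games, \emph{Journal of the European Economic Association}, \textbf{12} (2014), 368--396.

\bibitem{BL} M.~Beibel and H.~R.~Lerche, A new look at optimal stopping problems related to mathematical finance, \emph{Statistica Sinica}, \textbf{7} (1997), 93--108.

\bibitem{BK} J.-P.~Beno\^it and V.~Krishna, Finitely repeated games, \emph{Econometrica}, \textbf{53} (1985), 905--922.

\bibitem{BHK} R.~Bouis, K.~J.~M.~Huisman and P.~M.~Kort, Investment in oligopoly under uncertainty: the accordion effect, \emph{International Journal of Industrial Organization}, \textbf{27} (2009), 320--331.

\bibitem{CO} S.~Christensen and F.~Oli\'u, Symmetric multiplayer preemption games for diffusions with absolutely continuous and singular stopping, arXiv:2612.01589 (2026).

\bibitem{DK} S.~Dayanik and I.~Karatzas, On the optimal stopping problem for one-dimensional diffusions, \emph{Stochastic Processes and their Applications}, \textbf{107} (2003), 173--212.

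\bibitem{FT} D.~Fudenberg and J.~Tirole, Preemption and rent equalization in the adoption of new technology, \emph{Review of Economic Studies}, \textbf{52} (1985), 383--401.

\bibitem{Gl} I.~L.~Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, \emph{Proceedings of the American Mathematical Society}, \textbf{3} (1952), 170--174.

\bibitem{GLL} M.~R.~Grasselli, V.~Lecl\`ere and M.~Ludkovski, Priority option: the value of being a leader, \emph{International Journal of Theoretical and Applied Finance}, \textbf{16} (2013).

\bibitem{Gren} S.~R.~Grenadier, The strategic exercise of options: development cascades and overbuilding in real estate markets, \emph{Journal of Finance}, \textbf{51} (1996), 1653--1679.

\bibitem{NH} A.~Nguyen Huu, Investment under uncertainty, competition and regulation, arXiv:1309.1844 (2013).

\bibitem{RS} F.~Riedel and J.-H.~Steg, Subgame-perfect equilibria in stochastic timing games, \emph{Journal of Mathematical Economics}, \textbf{72} (2017), 36--50.

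\bibitem{Smets} F.~Smets, \emph{Essays on Foreign Direct Investment}, Ph.D. thesis, Yale University, 1993.

\bibitem{StegD} J.-H.~Steg, On preemption in discrete and continuous time, \emph{Dynamic Games and Applications}, \textbf{8} (2018), 918--938.

\bibitem{StegP} J.-H.~Steg, Preemptive investment under uncertainty, \emph{Games and Economic Behavior}, \textbf{110} (2018), 90--119.

\bibitem{THK} J.~J.~J.~Thijssen, K.~J.~M.~Huisman and P.~M.~Kort, Symmetric equilibrium strategies in game theoretic real option models, \emph{Journal of Mathematical Economics}, \textbf{48} (2012), 219--225.

\end{thebibliography}

\end{document}
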